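# Prediction-Powered False Discovery Control with $\sqrt K$ Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Any algorithm built on e-values can be made prediction-powered by replacing each input with a prediction-powered e-value. This keeps the algorithm valid, but its cost relative to other methods has been unknown. We determine that cost for the e-BH procedure on $K$ hypotheses. Every substitution method must collect labels for a $1-\alpha$ fraction of its discoveries on average, even when the predictions are perfect. In contrast, a random audit controls the false discovery rate at the same level $\alpha$ under arbitrary predictions, and reproduces e-BH under correct ones with at most $\sqrt{4K/(27\alpha)}+3$ labels. This is optimal in the worst case up to six labels, and the audit is nearly optimal for every individual vector of predictions. For imperfect predictions, we find the exact error rate at which the cost jumps from constant to linear. Three related procedures, including Benjamini–Hochberg, provably need linearly many labels.

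## 1. Introduction

Many studies screen a large number of hypotheses, each requiring its own expensive measurements. A predictive model can often guess the outcomes at almost no cost, but its guesses carry no guarantee. Prediction-powered inference (Angelopoulos et al., 2023; Zrnic & Candès, 2024) restores the guarantee by paying for a small part of the expensive data.

Csillag et al. (2025) brought this idea to e-values. Their Proposition 2.6 gives a general reduction: if an algorithm is valid whenever its inputs are e-values, then it stays valid when each input is replaced by its prediction-powered version. They leave the efficiency of the reduction to be studied one algorithm at a time. Existing methods for multiple testing with proxy e-values work in the same way. Xu et al. (2025a) construct an *active* e-value for each hypothesis, and Kuang et al. (2025) find the optimal active e-values of a multiplicative form and allocate a global budget among them.

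We ask how much is lost by repairing the e-values one at a time. Our test case is e-BH (Wang & Ramdas, 2022), the standard way of controlling the false discovery rate (FDR) with e-values. We show that **substitution needs order $K$ labels in the worst case, while order $\sqrt K$ labels are necessary and sufficient for the same discoveries at the same level**.

The gap can be large. Take $K=10^6$, $\alpha=0.1$ and $10^5$ correctly predicted discoveries. Any substitution method that reproduces them labels at least $90{,}000$ hypotheses on average. Our method labels at most $39$.

Our method combines two existing ideas. The first is rectifying inspection from quality control (Dodge & Romig, 1941; Anscombe, 1961): inspect a sample of a lot, and inspect the whole lot if the sample fails. Kang et al. (2020) and Jin & Candès (2023) likewise use a labelled sample to control errors among unlabelled selections. In their settings a label settles whether an item belongs in the selection, whereas ours reveals only an e-value.

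The second idea is that e-BH leaves part of its error budget unspent. Closed, anchored and randomized versions of e-BH turn unspent budget into more discoveries (Xu et al., 2025b; Ramdas, 2026; Bai & Ramdas, 2026), and our validity criterion is an instance of their e-closure reasoning. We use the budget to save labels.

**Our contributions**

1. We prove a linear lower bound for every substitution method, however its e-values and labelling rule are designed.
2. We give an audit that breaks this bound, together with lower bounds against all adaptive procedures. For each number of discoveries, we determine the minimax cost to within two labels.
3. We give a second audit that tolerates prediction errors, and show that the error rate it tolerates cannot be improved.
4. We show that the saving depends on the algorithm. It is unavailable for Bonferroni, for closed e-BH and for Benjamini–Hochberg.

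## 2. A General Method

There are $K$ hypotheses, with expensive e-values $E=(E_1,\dots,E_K)$ and free predictions $F=(F_1,\dots,F_K)$, all in $[0,\infty)$. A *procedure* sees $F$ and an independent random seed. It adaptively *labels* hypotheses, learning $E_i$ when it labels $i$, and returns a set $\hat S$ of discoveries.

The procedure is *valid at level $\alpha'$* if
$$\mathbb E[\mathrm{FDP}_N(\hat S)]\le\alpha',\qquad \mathrm{FDP}_N(\hat S):=\frac{|\hat S\cap N|}{\max(|\hat S|,1)},$$
for every set $N$ of nulls and every joint law of $(F,E)$ with $\mathbb E[E_i]\le1$ for all $i\in N$. Nothing is assumed about the predictions or about dependence. For fixed values $(f,e)$, we write $\mathrm{cost}(f,e)$ for the expected number of labels.

In the framework of Csillag et al., $E_i$ is a product over the expensive data of hypothesis $i$, and $F_i$ is the imputed product. One label here means access to those data. The value $E_i$ may itself be one of their prediction-powered e-values, evaluated only on request, in which case the two savings multiply. We do not treat the case in which one measurement serves all hypotheses at once.

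Fix $\alpha\in(0,1)$. The set $\mathrm{eBH}(e)$ is the largest set $T$ such that $e_i\ge K/(\alpha|T|)$ for all $i\in T$. Given predictions $f$, put
$$S=\mathrm{eBH}(f),\qquad R=|S|,\qquad t=\frac{K}{\alpha R}.$$
Our algorithms return $\emptyset$ when $R=0$, so we assume $R\ge1$. We allow a target level $\alpha'=\alpha+\epsilon<1$ with $\epsilon\ge0$. The main case is $\epsilon=0$.

A *counterpart* of e-BH is a procedure that is valid at level $\alpha'$ and almost surely satisfies:

- **(C1)** if $f=e$, it returns $\mathrm{eBH}(e)$;
- **(C2)** for all $f$ and $e$, it returns a superset of $\mathrm{eBH}(e\mathbf 1_S)$, where $e\mathbf 1_S$ is $e$ with the coordinates outside $S$ set to zero.

By (C2), a counterpart always finds everything that we would find by labelling all predicted discoveries and running e-BH on them. That baseline costs $R$ labels.

### 2.1. The cost of substitution

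A *substitution method* labels adaptively, computes $\tilde E_1,\dots,\tilde E_K\ge0$, and returns $\mathrm{eBH}(\tilde E)$. We require only that $\mathbb E[\tilde E_i]\le1$ under every joint law with $\mathbb E[E_i]\le1$.

**Theorem 2.1.** *For every substitution method and every $(f,e)$,*
$$\mathbb E\left[\frac{|\{i\in\hat S: i\text{ is not labelled}\}|}{\max(|\hat S|,1)}\right]\le\alpha .$$
*In particular, a substitution method satisfying (C1) has $\mathrm{cost}(f,f)\ge(1-\alpha)R$.*

This covers the active e-values cited above. The proof also applies to the stream-level method of Csillag et al., counting a hypothesis as labelled once any of its expensive data are collected. Better e-values therefore cannot remove the linear cost.

### 2.2. Auditing the predicted discoveries

Suppose that $j$ of the $R$ predicted discoveries are wrong. A uniform sample of $m$ of them misses all the wrong ones with probability
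$$p_m(j)=\binom{R-m}{j}\Big/\binom Rj .$$
Define
$$m(R,s)=\min\Big\{m\in\{0,\dots,R\}:\ \tfrac jR\,p_m(j)\le s\ \text{ for all }1\le j\le R\Big\}.$$
This is the Dodge–Romig sample size for an average outgoing quality limit of $s$. It satisfies
$$\frac1{4s+2/R}\ \le\ m(R,s)\ \le\ \min\Big\{R,\Big\lceil\frac1{\mathrm e s}\Big\rceil\Big\},\tag{1}$$
where $\mathrm e$ is Euler's number and the left inequality assumes $s\le1/2$.

The quality limit that we can afford is
$$s=\epsilon+\frac{\alpha W}{K},\qquad W=\sum_{i=1}^K\min(1,f_i)\ \ge R .$$
To see where this comes from, recall that the FDR of e-BH is at most $\alpha|N|/K$. Each non-null thus leaves $\alpha/K$ unspent. So does a null with e-value at least one that is not discovered. The audit must secure this budget without knowing $N$ and without trusting $f$.

> **Algorithm 1: Spot check**
>
> 1. Label $\min\{R,\,m(R,s)+1\}$ members of $S$, drawn uniformly without replacement. Check that each has $e_i\ge t$.
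> 2. If $W>R$, label one $i\notin S$, drawn with probability proportional to $\min(1,f_i)$. Check that $e_i\ge\min(1,f_i)$.
> 3. If all checks pass, return $S$. Otherwise, label the rest of $S$ and return $\mathrm{eBH}(e\mathbf 1_S)$.

**Theorem 2.2.** *Algorithm 1 is a counterpart of e-BH. It never uses more than $R+1$ labels, and*
$$\mathrm{cost}(f,f)\le m(R,s)+2 .$$
*Conversely, every procedure that is valid at level $\alpha'$ and satisfies (C1) has, for every $f$,*
$$\mathrm{cost}(f,f)> m\Big(R,\frac{s}{1-\alpha}\Big)-1 .$$

The lower bound holds even for a procedure designed for that particular $f$. By (1), any fixed $\epsilon>0$ gives a cost of at most $1/(\mathrm e\epsilon)+3$, whatever $K$ is.

When $\epsilon=0$, short lists are cheap to label in full, and long lists leave a large budget. The hardest lists have length of order $\sqrt{K/\alpha}$. In the worst case, the factor $1-\alpha$ between the two bounds disappears.

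**Theorem 2.3.** *Let $\epsilon=0$ and $\alpha\le1/2$.*

*(i) For each $1\le R\le K$,*
$$\Big|\ \inf_{\text{counterparts}}\ \sup_{f:\,|\mathrm{eBH}(f)|=R}\mathrm{cost}(f,f)\ -\ m\big(R,\alpha R/K\big)\Big|\le2 .$$

*(ii) If $K\ge1/\alpha$, then*
$$\Big|\ \inf_{\text{counterparts}}\ \sup_f\ \mathrm{cost}(f,f)\ -\ \sqrt{\frac{4K}{27\alpha}}\ \Big|\le3 .$$

*Algorithm 1 achieves both upper bounds.*

### 2.3. From correct predictions to arbitrary ones

Algorithm 1 labels all of $S$ as soon as it sees one error. To tolerate errors, we weigh them against the budget that is actually available. Define the *balance*
$$\sigma=\epsilon+\frac\alpha K\sum_{i=1}^K\min\big\{1,\ e_i-t\,\mathbf 1\{i\in S\}\big\}.$$
The next algorithm runs a random walk whose drift is proportional to $\sigma$. It uses the predictions only through $S$, so it can audit any proposed list.

> **Algorithm 2: Running balance**
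>
> Start a counter at $0$. In each of at most $R$ rounds, make one of the following moves, with probabilities proportional to $1$, $\alpha$ and $\epsilon$ respectively.
>
> - Label a uniform $i\in S$. Subtract $1$ with probability $(1-e_i/t)_+$.
> - Label a uniform $i\in\{1,\dots,K\}$. Add $1$ with probability $\min\{1,(e_i-t\,\mathbf 1\{i\in S\})_+\}$.
> - Add $1$.
>
> If the counter reaches $+1$, return $S$. If it never does, label the rest of $S$ and return $\mathrm{eBH}(e\mathbf 1_S)$.

**Theorem 2.4.** *Algorithm 2 is a counterpart of e-BH. It never uses more than $2R$ labels. Whenever $\sigma>0$,*
$$\mathrm{cost}(f,e)\le\frac{2(1+\alpha')}{\sigma}.$$

Both the error rate that this tolerates and the order of its cost are optimal. Call $(f,e)$ *$\delta$-accurate* if at most $\delta R$ members of $S$ have $e_i<t+1$.

**Theorem 2.5.** *Let $\epsilon=0$ and $\alpha\le1/2$. Fix $\rho\in(0,\alpha]$ and $\delta\in[0,1)$, and put $R=\lfloor\rho K/\alpha\rfloor$ and $\delta^\star=\rho/(1+\rho)$. Let $L_K$ be the infimum, over counterparts, of the worst cost on $\delta$-accurate inputs with $|S|=R$. As $K\to\infty$:*

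*(i) if $\delta<\delta^\star$, then*
$$\frac1{12(\delta^\star-\delta)}\le\liminf L_K\le\limsup L_K\le\frac3{\delta^\star-\delta};$$

*(ii) if $\delta>\delta^\star$, then*
$$\liminf\frac{L_K}{R}\ge1-\frac{\rho(1-\delta)}{\delta}>0 .$$

Both audits need only that the $E_i$ are e-values, so they also apply to e-processes at a common stopping time. When $\epsilon=0$, the level may be chosen after seeing the predictions, with the guarantee $\mathbb E[\mathrm{FDP}_N/\alpha]\le1$. This follows from inequality (3) below.

## 3. Case Studies

We now examine other algorithms. A procedure *reproduces* an algorithm if it returns that algorithm's output whenever $f=e$.

### 3.1. Global and Familywise Testing: The Two Extremes

The average of the e-values tests the global null, and one label suffices to reproduce it. Draw $I$ with probability proportional to $f_I$ and report $\bar f\,e_I/f_I$, where $\bar f$ is the average prediction. If $f=0$, report $0$. The result has conditional mean at most $\bar e$, and it equals $\bar e$ when $f=e$.

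Familywise error control is at the other extreme. Suppose that a procedure reproduces Bonferroni and has familywise error rate at most $\alpha'$. Set the true e-value of one predicted discovery to zero, and make it the only null. The procedure rejects it unless it labels it, so each discovery is labelled with probability at least $1-\alpha'$. Here substitution is essentially optimal.

### 3.2. Closed e-BH: The Price of Extra Power

Closed e-BH (Xu et al., 2025b) improves uniformly on e-BH. It returns the $r$ largest e-values, for the largest $r$ such that this set has $\mathrm{FDP}_N\le\alpha\,|N|^{-1}\sum_{i\in N}e_i$ for every nonempty $N$. Its additional discoveries can be very expensive to audit, even at a much larger level.

**Proposition 3.1.** *Let $K\ge2+1/\alpha$. Suppose that a procedure reproduces closed e-BH at level $\alpha$ and is valid at level $\alpha'$. Then there is an $f$ with two discoveries for which $\mathrm{cost}(f,f)\ge\alpha(1-2\alpha')(K-2)$.*

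### 3.3. P-Values: Benjamini–Hochberg and Benjamini–Yekutieli

Now let the expensive statistics and their predictions be p-values. The procedure of Benjamini & Hochberg (1995), or BH, cannot be audited cheaply, even under independence. The reason is that the predictions may hide a true discovery precisely when a false one occurs.

**Proposition 3.2.** *Let $\alpha\le1/4$ and $K\ge2$. Suppose that a procedure reproduces BH at level $\alpha$. Suppose also that its FDR is at most $\alpha$, for arbitrary predictions, whenever the true p-values are independent and the null ones are uniform. Then there is an $f$ with one discovery for which $\mathrm{cost}(f,f)\ge K/2-4$.*

The procedure of Benjamini & Yekutieli (2001) behaves differently. With $\ell_K=\sum_{r\le K}1/r$, it is e-BH applied to the e-values
$$e_i=\frac{K\,\mathbf 1\{p_i\le\alpha/\ell_K\}}{\alpha\max(1,\lceil K\ell_Kp_i/\alpha\rceil)}$$
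(Xu et al., 2024). Then $W$ is the number of predicted p-values that are at most $\alpha/\ell_K$. Suppose that $W$ is at least half of its mean under uniformity, which is $\alpha K/\ell_K$. By Theorem 2.2, correctly predicted discoveries are then certified at level $\alpha$ with at most $2\ell_K/(\mathrm e\alpha^2)+3$ labels, which is logarithmic in $K$.

## Impact Statement

The audits certify a list as a whole. They do not certify the evidence for any particular unlabelled entry, and should not be used when a decision rests on one entry alone.

## A. Proofs

Write $a=\alpha/K$, and call the run on $(f,f)$ the *honest run*. With a common seed, the runs on $(f,e)$ and $(f,e')$ coincide unless they label a coordinate at which $e$ and $e'$ differ.

### A.1. Substitution

**Proof of Theorem 2.1.** Fix $i$, and let $e'$ be $e$ with coordinate $i$ set to zero. The deterministic input $(f,e')$ has $\mathbb E[E_i]=0$, so $\mathbb E[\tilde E_i]\le1$ on that input. The two runs coincide when $i$ is not labelled. Hence, on $(f,e)$,
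$$\mathbb E\big[\tilde E_i\,\mathbf 1\{i\text{ is not labelled}\}\big]\le1 .$$
If $i\in\hat S$, then $1/|\hat S|\le a\tilde E_i$. Summing over $i$ gives the bound $aK=\alpha$. ∎

For a stream-level method, take $e'$ to come from replacing the expensive data of hypothesis $i$ by an independent sample from its null.

### A.2. Validity of the audits

For fixed $(f,e)$, let
$$w_i=\mathbb E\left[\frac{\mathbf 1\{i\in\hat S\}}{\max(|\hat S|,1)}\right],\qquad z_i=\min\{a,\ ae_i-w_i\}.$$

**Lemma A.1.** *A procedure is valid at level $\alpha+\epsilon$ if, for every $(f,e)$,*
$$\epsilon+\sum_{i=1}^Kz_i\ge0.\tag{2}$$

*Proof.* Use $w_i\le ae_i-z_i$ for $i\in N$, then (2), then $z_i\le a$ for $i\notin N$. This gives
$$\mathbb E[\mathrm{FDP}_N\mid f,e]=\sum_{i\in N}w_i\le\epsilon+a(K-|N|)+a\sum_{i\in N}e_i.\tag{3}$$
The right side has expectation at most $\epsilon+aK$. ∎

Put $D=\mathrm{eBH}(e\mathbf 1_S)\subseteq S$ and $d=|D|$. Both algorithms return $S$ with some probability $p$, and return $D$ otherwise. They therefore satisfy (C2). They satisfy (C1) because $D=S$ when $f=e$. Their weights are
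$$w_i=\frac pR\,\mathbf 1\{i\in S\}+\frac{1-p}d\,\mathbf 1\{i\in D\},$$
with the last term omitted if $d=0$. Since $ae_i\ge1/d$ on $D$,
$$ae_i-w_i\ge p\Big(\frac1d-\frac1R\Big)\qquad\text{for }i\in D.\tag{4}$$

**Proof of Theorem 2.2, upper bound.** The label counts are immediate, so it remains to check (2). Let $G=\{i\in S:e_i\ge t\}$, $g=|G|$ and $j=R-g$. Note that $D\subseteq G$. If $j=0$ or $p=0$, the output is always $D$, and every $z_i$ is nonnegative. So assume $j\ge1$ and $p>0$. Then $g\ge1$, and step 1 labels $m=m(R,s)+1\le g$ hypotheses.

Let $q$ be the probability of passing step 2, with $q=1$ if that step is skipped. By construction,
$$q\,(W-R)\le\sum_{i\notin S}\min(1,e_i).$$
Also $p=q\,p_m(j)$, and
$$p_m(j)=\frac{g-m+1}{R-m+1}\,p_{m-1}(j)\le\frac gR\,p_{m-1}(j).$$
It follows that $p\le g/R$. Since $s=\epsilon+aR+a(W-R)$, it also follows that
$$\frac{pj}R\le q\,\frac gR\,s\le\epsilon+ag+a\sum_{i\notin S}\min(1,e_i).\tag{5}$$

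We now bound each $z_i$.

- If $i\notin S$, then $z_i=a\min(1,e_i)$.
- If $i\in S\setminus G$, then $z_i\ge-p/R$.
- If $i\in D$, then (4) and $d\le g$ give $ae_i-w_i\ge pj/(gR)$.
- If $i\in G\setminus D$, then $ae_i-w_i\ge(1-p)/R\ge pj/(gR)$, because $p\le g/R$.

Therefore
$$\epsilon+\sum_iz_i\ge\epsilon+a\sum_{i\notin S}\min(1,e_i)+\min\Big\{ag,\frac{pj}R\Big\}-\frac{pj}R .$$
If the minimum equals $pj/R$, the right side is clearly nonnegative. If it equals $ag$, the right side is nonnegative by (5). ∎

**Proof of (1).** We have $\frac jRp_m(j)\le\frac jR\exp(-mj/R)\le1/(\mathrm em)$ and $p_R(j)=0$. This gives the upper bound. For the lower bound, take $j=\lceil2sR\rceil$ and $m=m(R,s)$. Then $1-mj/R\le p_m(j)\le1/2$, so $m\ge R/(2j)\ge R/(4sR+2)$. ∎

**Proof of Theorem 2.4.** Define the credit and debit of hypothesis $i$ by
$$c_i=\min\Big\{a,\Big(ae_i-\frac{\mathbf 1\{i\in S\}}R\Big)_+\Big\},\qquad b_i=\Big(\frac{\mathbf 1\{i\in S\}}R-ae_i\Big)_+ .$$
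Put $C=\epsilon+\sum_ic_i$ and $B=\sum_ib_i$, so that $\sigma=C-B$. In each round, independently, the counter rises with probability $C/(1+\alpha')$ and falls with probability $B/(1+\alpha')$.

Let $T$ be the time at which this walk, continued forever, first reaches $+1$. The gambler's ruin formulas give $\mathbb P[T<\infty]=C/B$ if $C<B$, and $\mathbb E[T]=(1+\alpha')/\sigma$ if $C>B$. The algorithm uses at most $2\min(T,R)$ labels, which proves the cost bounds.

For validity, view the left side of (2) as a function $\Phi(p)$. It is concave, since each $z_i$ is a minimum of affine functions of $p$. Moreover, $\Phi(0)\ge0$ and $\Phi(1)=\sigma$. This settles the case $C\ge B$.

If $C<B$, the algorithm has $p\le C/B$, so by concavity it suffices to check (2) at $p=C/B$. We claim that $z_i\ge c_i-pb_i$ for all $i$. Summing then gives $\Phi(p)\ge C-pB=0$.

For $i\notin S$, the claim holds with equality. For $i\in S\setminus D$, the quantity $ae_i-p/R$ is at least $ae_i-1/R$, and also at least $p(ae_i-1/R)$. The first bound proves the claim when $ae_i\ge1/R$, and the second proves it otherwise.

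Finally, let $i\in D$. Members of $D$ have no debit, and each has credit at least $\min\{a,1/d-1/R\}$. Hence
$$B\le\frac{R-d}R,\qquad C\ge\min\Big\{ad,\frac{R-d}R\Big\}.$$
As $C<B$, this forces $C\ge ad$, and so $p\ge adR/(R-d)$. By (4), $ae_i-w_i\ge a$. Thus $z_i=a\ge c_i$. ∎

### A.3. Lower bounds

The next lemma shows that reproducing e-BH commits most of the error budget.

**Lemma A.2.** *Consider a procedure that is valid at level $\alpha'$ and satisfies (C1). Let $(F,E)$ have $\mathbb E[E_i]\le1$ for all $i\in N$, and put $u=a\sum_{i\in N}\mathbb E[E_i]$. Then*
$$\mathbb E[1-\mathrm{FDP}_N]\ge(1-\alpha')\,\frac{1-u}{1-a|N|}.$$

*Proof.* Let $\omega=(1-a|N|)/(1-u)\in(0,1]$. Define a new input as follows. With probability $\omega$, draw $(F,E)$. For each $i\in N$, with probability $a(1-\omega\,\mathbb E[E_i])$, set both vectors equal to $1/a$ at coordinate $i$ and to zero elsewhere.

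These probabilities sum to one, and each null e-value has mean exactly one. In the case indexed by $i$, (C1) forces the output $\{i\}$, whose FDP is one. Validity on the new input gives $1-\alpha'\le\omega\,\mathbb E[1-\mathrm{FDP}_N]$. ∎

We also use two elementary facts. Let $M$ be the number of members of $S$ labelled in the honest run.

First, if we set a uniformly random $j$-subset of $S$ to zero in $e=f$, then the run labels none of that subset with probability $\mathbb E[p_M(j)]$.

Second, $m\mapsto p_m(j)$ is nonincreasing and convex, since its increments are $-\binom{R-m-1}{j-1}/\binom Rj$. By Jensen's inequality, for each integer $m\in\{0,\dots,R\}$,
$$\mathbb E[M]\le m\quad\Longrightarrow\quad\mathbb E[p_M(j)]\ge p_m(j).\tag{6}$$

**Proof of Theorem 2.2, lower bound.** Fix $J\subseteq S$ with $|J|=j$. Let $e$ be $f$ set to zero on $J$, and take $N=J\cup\{i\notin S:f_i\le1\}$. In the notation of Lemma A.2,
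$$y:=a|N|-u=a(j+K-W)\ge\alpha-aW .$$
Since $1-a|N|\le1-y$, we have $(1-u)/(1-a|N|)\ge1/(1-y)$. The lemma then yields
$$\mathbb E[\mathrm{FDP}_N]\le1-\frac{1-\alpha'}{1-\alpha+aW}\le\frac s{1-\alpha}.$$
If no member of $J$ is labelled, the output is $S$ and the FDP is $j/R$. Averaging over $J$ gives $\frac jR\mathbb E[p_M(j)]\le s/(1-\alpha)$ for every $j$. By (6) and the minimality in the definition of $m(\cdot,\cdot)$, we get $\mathbb E[M]>m(R,s/(1-\alpha))-1$. ∎

For the sharp bounds, we hide errors among discoveries that only just meet the e-BH threshold.

**Lemma A.3.** *Let $\epsilon=0$, $\alpha\le1/2$ and $1\le g<R\le K$. Draw a uniform $R$-subset $S$ of the hypotheses and a uniform $g$-subset $G$ of $S$. Set*
$$F=\frac{\mathbf 1_S}{ag},\qquad E=\frac{\mathbf 1_G}{ag}.$$
*For any counterpart, the number $U$ of unlabelled members of $S\setminus G$ satisfies $\mathbb E[U]\le aR(g+2)$.*

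*Proof.* We have $\mathrm{eBH}(F)=S$, and the output contains $G$ by (C2). It also contains every unlabelled $i\in S\setminus G$. Indeed, raising $E_i$ to $1/(ag)$ would leave the run unchanged, and (C2) would then require $i$ in the output. So $|\hat S|\ge g+U$.

Put $k^\star=(1-\alpha)g/(1-ag)$ and $k=\lceil k^\star\rceil$. Since $ag\le\alpha$, we have $k\le g$. Draw a uniform $k$-subset $H$ of $G$, condition on $H$, and let $N$ be its complement. Each $i\in N$ has
$$\mathbb E[E_i\mid H]=\frac{g-k}{ag(K-k)}\le1,$$
where the inequality is equivalent to $k\ge k^\star$.

Lemma A.2 now applies with $u=1-k/g$. There are only $k$ non-nulls, so $1-\mathrm{FDP}_N\le k/(g+U)$. Thus
$$\mathbb E\Big[\frac k{g+U}\Big]\ge\frac{(1-\alpha)\,k/g}{1-\alpha+ak},\qquad\text{that is,}\qquad\mathbb E\Big[\frac U{g+U}\Big]\le\frac{ak}{1-\alpha+ak}.$$
As a function of $k$, the last expression equals $ag$ at $k^\star$ and has derivative at most $a/(1-\alpha)\le2a$. It is therefore at most $a(g+2)$. Finally, $g+U\le R$. ∎

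**Proof of Theorem 2.3.** (i) Put $m_0=m(R,aR)$. Since $s\ge aR$, Algorithm 1 costs at most $m_0+2$.

For the lower bound we may assume $m_0\ge3$. By minimality, some $j$ has $\frac jRp_{m_0-1}(j)>aR$. This $j$ is less than $R$, because $p_{m_0-1}(R)=0$. Apply Lemma A.3 with $g=R-j$, and let $M$ refer to the honest run on the random $F$ of that lemma. Since $\mathbb E[U]\ge j\,\mathbb E[p_M(j)]$,
$$\frac jR\,\mathbb E[p_M(j)]\le a(R-j+2).$$

If $j\ge2$, the right side is at most $aR$, and (6) gives $\mathbb E[M]>m_0-1$.

If $j=1$, the choice of $j$ says that $m_0-1<R-aR^3$, and in particular $aR^2<1$. The display gives $\mathbb E[M]\ge R-aR^3-aR^2>m_0-2$.

In both cases, some value $f$ of $F$ has $\mathrm{cost}(f,f)>m_0-2$.

(ii) Let $m=\lceil\sqrt{4/(27a)}\rceil$. We show that $m(R,aR)\le m$ for every $R$. This is clear if $R\le m$. Otherwise put $y=m/R$. Since $p_m(j)\le(1-y)^j$,
$$\frac{j\,p_m(j)}{R^2}\le\frac{j\,y^2(1-y)^j}{m^2}\le\frac1{m^2}\cdot\frac{4j}{(j+2)^2}\Big(1+\frac2j\Big)^{-j},$$
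where we maximized at $y=2/(j+2)$. The factor multiplying $1/m^2$ equals $4/27$ for $j=1$, and is at most $\frac12\cdot\frac14$ for $j\ge2$. So $j\,p_m(j)/R^2\le a$, as required.

Conversely, the constraint for $j=1$ gives $m(R,aR)\ge R-aR^3$. At $R^\star=(3a)^{-1/2}\in[1,K]$, the function $R-aR^3$ equals $\sqrt{4/(27a)}$. Its derivative lies in $[0,1]$ on $[0,R^\star]$, so taking $R=\lfloor R^\star\rfloor$ loses at most one. Now apply (i). ∎

**Proof of Theorem 2.5.** On a $\delta$-accurate input,
$$\sigma\ge aR(1-\delta)-\delta\ \longrightarrow\ (1+\rho)(\delta^\star-\delta).$$
Theorem 2.4 therefore gives the upper bound in (i).

In both lower bounds, $S$ is uniform, $f=v\mathbf 1_S$, and $e$ is $f$ set to zero on a uniform subset of $S$ of a given size. Let $M$ now count the members of $S$ labelled in the actual run. Labels outside $S$ reveal nothing, and labels inside $S$ are draws without replacement from an urn.

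*Part (ii).* Take $j=\lfloor\delta R\rfloor$ zeros and $v=1/(a(R-j))$. Then $v-t=tj/(R-j)$, and $t\ge1/\rho$. Since $\delta/(1-\delta)>\rho$, we have $v\ge t+1$ for large $K$, so the input is $\delta$-accurate. Lemma A.3 gives $\mathbb E[U]/R\le\rho(1-\delta)+o(1)$.

Continue the draws until the urn is empty. By Hoeffding's (1963) inequality for sampling without replacement, the first $m$ draws contain more than $mj/R+\sqrt{R\log R}$ zeros with probability at most $R^{-2}$. A union bound over $m$ gives
$$\mathbb E[U]\ge j-\frac jR\,\mathbb E[M]-\sqrt{R\log R}-1 .$$
Combining the two bounds on $\mathbb E[U]$ proves (ii).

*Part (i).* Put $\delta'=2\delta^\star-\delta\le2/3$, $j'=\lceil\delta'R\rceil$ and $v=1/(a(R-j'))$. As above, $v\ge t+1$. With this $v$, let $\mathbb P$ be the law with $\lfloor\delta R\rfloor$ zeros, and let $\mathbb P'$ be the law with $j'$ zeros. Inputs under $\mathbb P$ are $\delta$-accurate.

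Take any sequence of counterparts, and suppose that $\mathbb E[M]\to\mu<\infty$ under $\mathbb P$ along a subsequence. Fix an integer $L$. Markov's inequality gives $\mathbb P[M\le L]\ge1-\mu/L-o(1)$. Since $U\ge j'-L$ on $\{M\le L\}$, Lemma A.3 gives
$$\mathbb P'[M\le L]\le\beta+o(1),\qquad\beta:=\frac{\rho(1-\delta')}{\delta'}<1 .$$

Each of the first $L$ draws is a zero with conditional probability $\delta+o(1)$ under $\mathbb P$, and $\delta'+o(1)$ under $\mathbb P'$. Write $\mathrm{kl}$ for the binary relative entropy. By the chain rule, the relative entropy between the two runs, truncated after $L$ draws, is at most $\mu\,\mathrm{kl}(\delta,\delta')+o(1)$. The truncated run and the seed determine whether $M\le L$. So, for large $L$, data processing gives
$$\mu\,\mathrm{kl}(\delta,\delta')\ge\mathrm{kl}(1-\mu/L,\ \beta).$$
Letting $L\to\infty$,
$$\mu\,\mathrm{kl}(\delta,\delta')\ge\log\frac1\beta\ge1-\beta\ge\frac{\delta^\star-\delta}{\delta'}.$$
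Finally, $\mathrm{kl}(\delta,\delta')\le4(\delta^\star-\delta)^2/(\delta'(1-\delta'))$. Hence
$$\mu\ge\frac{1-\delta'}{4(\delta^\star-\delta)}\ge\frac1{12(\delta^\star-\delta)}.\qquad∎$$

### A.4. The case studies

**Proof of Proposition 3.1.** Let $L=\lceil1/\alpha\rceil$. Draw a uniform $L$-subset $N$ of $\{2,\dots,K\}$ and a uniform $I\in N$. Set $f_1=K/\alpha$ and $f_I=0.6/\alpha$, and set $f_i=0.5/\alpha$ for all other $i$.

Closed e-BH returns $\{1,I\}$ on $f$. This set meets the defining inequality: the right side is at least $1$ for null sets containing hypothesis $1$, and at least $1/2$ for all others. A larger top set, of size $r\ge3$, fails it for the null set formed by its members other than $1$, because $(r-1)/r>0.6$.

Let $e$ be $f$ set to zero on $N\setminus\{I\}$. Given $N$, each null e-value has mean $0.6/(\alpha L)\le1$. Given $I$, the zeros form a uniform $(L-1)$-subset of $K-2$ positions.

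Let $\mu$ be the largest honest cost over the possible values of $I$. The run labels a zero with probability at most $\mu(L-1)/(K-2)\le\mu/(\alpha(K-2))$. Otherwise its FDP is $1/2$. So
$$\alpha'\ge\frac12\Big(1-\frac{\mu}{\alpha(K-2)}\Big),$$
which rearranges to the claim. ∎

**Proof of Proposition 3.2.** We use two classical identities. With independent p-values and uniform nulls, BH has FDR exactly $\alpha|N|/K$ (Benjamini & Yekutieli, 2001). For $n$ independent uniforms and $\gamma\in[0,1]$, the probability that the $l$th smallest exceeds $\gamma l/n$ for every $l$ is $1-\gamma$ (Simes, 1986).

Let $V_1,\dots,V_K$ be independent uniforms, and define
$$A=\big\{V_{(1)}\le\alpha/K,\ \ V_{(l)}>\alpha(l+1)/K\text{ for all }l\ge2\big\}.$$
Exactly one $V_i$ is at most $\alpha/K$ with probability at least $\alpha(1-\alpha)$. Given this, apply Simes' identity with $\gamma=2\alpha$ to the other values, rescaled to $[0,1]$. With conditional probability at least $1-2\alpha$, we have $V_{(l+1)}>\alpha(2l+1)/K\ge\alpha(l+2)/K$ for all $l\ge1$. Hence $\mathbb P[A]\ge\alpha(1-\alpha)(1-2\alpha)\ge3\alpha/8$.

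Fix $i$ as the only non-null. Let the true p-values be $V$ with coordinate $i$ set to zero. On $A_i=A\cap\{V_i\ne V_{(1)}\}$, let the predictions be $V$. Off $A_i$, let them be correct, so that the procedure agrees with BH there.

On $A_i$, BH applied to the true p-values returns $i$ and the index of $V_{(1)}$, so its FDP is $1/2$. The honest run on $V$ returns only the index of $V_{(1)}$. If that run does not label $i$, the actual run coincides with it and has FDP one. Validity therefore gives
$$\alpha\ge\frac{\alpha(K-1)}K+\mathbb E\Big[\mathbf 1_{A_i}\Big(\mathbf 1\{\text{the honest run on }V\text{ does not label }i\}-\frac12\Big)\Big].$$
Summing over $i$,
$$\mathbb E[\mathrm{cost}(V,V)\mid A]\ge\frac{K-1}2-\frac\alpha{\mathbb P[A]}\ge\frac K2-4 .$$
On $A$, BH applied to $V$ makes exactly one discovery, which completes the proof. ∎
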